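# The Competitive Ratio of the PAY Algorithm for Reordering Buffers on Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the reordering buffer problem, a server has to visit a sequence of requested points in a metric space. In each step it may choose among the first $k$ unserved requests, and its cost is the distance traveled. Englert, Räcke, and Westermann gave a deterministic online algorithm for weighted trees, now called PAY, and derived from it the first polylogarithmic competitive ratio for general metric spaces. The best known guarantee for PAY, due to Englert and Räcke, is $O(\log D+\log k)$, where $D$ is the hop-diameter of the tree. Its designers suggested that the true ratio might be polylogarithmic in $k$ alone.

In this paper, we refute this suggestion. For every $k$ and $\varepsilon>0$, there is an evenly spaced line on which PAY can cost $(1-\varepsilon)k$ times as much as serving the requests without any reordering. We then determine the worst-case competitive ratio of PAY on weighted trees of hop-diameter at most $D$. For all $k,D\ge2$, it is $\Theta(\min\{k,\ \log D+\log k\})$. Our lower bounds concern PAY, not arbitrary online algorithms.

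**Keywords:** Online Algorithms, Reordering Buffer, Tree Metrics, Lower Bounds

## 1. INTRODUCTION

An instance of the reordering buffer problem is a sequence of requests, each of which names a point of a metric space. A buffer holds the first $k$ requests that are still unserved. An algorithm repeatedly picks one of them and moves its server there, and the freed slot is refilled from the input. The goal is to minimize the total movement. The model describes devices whose switching costs depend on the order of their jobs, such as disk heads and paint shops.

An online algorithm decides without seeing the requests that have not yet entered its buffer. It is $c$-competitive on a metric space if its cost is at most $c\cdot\mathrm{OPT}+a$ on every input. Here OPT is the cost of an optimal offline schedule with the same buffer size and starting point, and $a$ may depend on $k$ and on the space. We write FIFO for the cost of serving the requests in input order, so $\mathrm{OPT}\le\mathrm{FIFO}$.

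Englert, Räcke, and Westermann [8] introduced the algorithm PAY for weighted trees. They proved it $O(D\log k)$-competitive, where the *hop-diameter* $D$ is the largest number of edges on a path. For hierarchically well-separated trees (HSTs) they obtained $O(\log^2k)$, and through tree embeddings [10] a randomized ratio of $O(\log^2k\cdot\log n)$ for all $n$-point spaces. In their conclusions, they expressed the strong belief that a finer analysis of PAY might eliminate $D$ and leave a ratio polylogarithmic in $k$. Englert and Räcke [7] later made a large step in this direction by proving that PAY is $O(\log D+\log k)$-competitive.

We show that this is as far as one can go. Apart from a cap at $O(k)$, the bound of Englert and Räcke is tight for every $k$ and $D$.

### 1.1 Related Work

Räcke, Sohler, and Westermann [13] introduced the problem for uniform metrics, and Englert and Westermann [9] achieved $O(\log k)$ on weighted stars. For uniform metrics, Adamaszek et al. [2] gave a deterministic upper bound of $O(\sqrt{\log k})$ and a lower bound of $\Omega(\sqrt{\log k/\log\log k})$. Avigdor-Elgrabli and Rabani [3] gave a randomized upper bound of $O(\log\log k)$.

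For $n$ evenly spaced points on a line, Gamzu and Segev [11] gave an $O(\log n)$-competitive algorithm and a deterministic lower bound of about $2.154$. For general metrics, the analysis in [7] yields $O(\log k\cdot\log n)$. Kohler and Räcke [12] obtained $O(\log\Delta+\min\{\log n,\log k\})$ with a different algorithm, where $\Delta$ is the aspect ratio. For equal buffer sizes, we know of no earlier lower bound on PAY beyond those that hold for all deterministic algorithms.

The closest earlier work compares different buffer sizes. Barman, Chawla, and Umboh [4] showed that shrinking the buffer from $k$ to $k/4$ can raise the optimal cost on a line by a factor $\Omega(k)$. Bienkowski et al. [6] proved a gap of $\Omega(\min\{k,\log n\})$ for every constant shrinking factor. They noted that, for suitable parameters, this makes the analysis in [7] tight against an adversary with a *larger* buffer. These gaps between offline optima say nothing about equal buffers. On our line instances, by contrast, the offline schedule needs no buffer at all.

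We borrow several devices. Recursive instances on the line, with batches of requests that force the server forward, appear in [4, 6], and mirrored repetition appears in [6]. Our star instance uses geometrically growing groups of requests, in the spirit of the lower bounds for uniform metrics in [1, 2].

Superconstant lower bounds on the line are also known for non-clairvoyant online service with deadlines [5]. There the adversary decides when each request becomes urgent, which it cannot do here.

### 1.2 Our Results

Section 2 describes PAY. It also defines *variants* of PAY, which select the same sets of requests but serve each set in an order given by an arbitrary deterministic rule. In Section 3, we first prove a linear lower bound.

**THEOREM 1.** *For every $k\ge1$ and $\varepsilon>0$, there is a path with unit-length edges on which PAY, and every variant of PAY, has cost at least $(1-\varepsilon)k\cdot\mathrm{FIFO}$ on inputs with arbitrarily large FIFO cost.*

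Hence PAY is not $o(k)$-competitive on trees, even against an adversary whose buffer has size one. Enlarging its buffer makes the worst case worse.

The idea is to drop a request just behind the server. This request pays its way toward the server, but the server retreats at the same speed. The request therefore blocks a buffer slot for a long time, and the remaining $k-1$ slots are treated recursively. We then refine the construction so that each level of the recursion multiplies the number of points by only a constant.

**THEOREM 2.** *For all $k,D\ge2$, there is a weighted path with at most $D$ edges on which PAY has cost $\Omega(\min\{k,\log D\})\cdot\mathrm{FIFO}$ on inputs with arbitrarily large FIFO cost.*

In Section 4, we turn to shallow trees. As in Theorem 2 of the conference version of [8], a rooted tree is a *2-HST* if, at each node, the edges to the children have a common length, which is at most half the length of the edge to the parent.

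**THEOREM 3.** *For every $k\ge2$, there is a weighted star on which the competitive ratio of PAY is at least $\log_2k-\log_2\log_2k-O(1)$. The same holds for a 2-HST of height two.*

In Section 5, we show that PAY is $O(k)$-competitive on every tree. Together with the upper bound of [7], this gives the following result.

**COROLLARY 4.** *For all $k,D\ge2$, the worst-case competitive ratio of PAY on weighted trees of hop-diameter at most $D$ is $\Theta(\min\{k,\ \log D+\log k\})$.*

## 2. THE ALGORITHM

PAY [8] keeps a counter $\mathsf{pay}(e)\in[0,\ell(e)]$ for each edge $e$, where $\ell(e)$ is the length of $e$. All counters start at $0$. An edge is *paid* if its counter equals its length. Each phase begins with a full buffer and has two steps.

- **Selection Step.** A clock runs, and every buffered request raises, at unit rate, the counter of the first unpaid edge on its path to the server. The clock stops as soon as paid edges join some request to the server. Let $K$ be the component of paid edges that contains the server.

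- **Processing Step.** PAY serves the buffered requests in $K$. Its walk uses each edge of $K$ at most twice and ends at a node of $K$ farthest from where it began. The counters in $K$ are reset to $0$, and all others are kept. Requests that enter the buffer meanwhile wait for the next phase.

Once fewer than $k$ requests remain, a final clean-up serves them optimally. Throughout the paper, *time* refers to the clock of the selection steps.

A *variant* differs from PAY only in the order in which it serves the requests in $K$. It fixes this order at the start of the processing step, by any deterministic rule, and ends at the last request of the order.

**OBSERVATION 5.** *The following statements hold for PAY and its variants.*

1. *If $\mathsf{pay}(e)>0$, then some buffered request on the side of $e$ opposite the server is joined to $e$ by paid edges.*
2. *Every leaf of $K$, other than the server's node, holds a request.*
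3. *If a run starts without payment, lasts for time $t$, and ends with a phase that serves all $k$ buffered requests, then no payment is left and the run costs at least $kt$.*

PROOF. A request that pays for $e$ is a witness for the first statement. It remains one until $K$ contains either the request or an edge between the request and $e$, or until the server crosses $e$. In each case $e$ belongs to $K$ and is reset.

The second statement follows by applying the first to the edge of $K$ at the leaf. In particular, a phase costs at least the total length $\ell(K)$, which is the payment it removes.

If a phase serves all buffered requests, no witness remains, and so no payment remains. The total payment made in time $t$ is $kt$. □

We describe inputs by saying which requests are *issued* to fill the free slots at the start of each phase. We never issue a request at the server's current node, and our inputs do not depend on how PAY breaks ties between farthest nodes.

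## 3. LINE ANALYSIS

View a path as a subset of the real line. Draw the payment on an edge as a segment that starts at the end facing away from the server. By Observation 5, these segments and the buffered requests form disjoint *paid intervals*. Each interval grows toward the server at a speed equal to the number of requests in it. Intervals merge when they touch, and the selection step ends when one of them reaches the server.

This description does not mention nodes without requests. We may therefore construct an input on the real line and afterwards choose any path whose nodes include the starting point and all requested points.

**DEFINITION 6.** *An $r$-block is a run with buffer size $r$ such that*

- *the server starts at $0$ and there is no initial payment,*
- *all requests lie in $[0,\infty)$, and*
- *the input ends with $r$ requests at a point $d>0$, which are served together in the last phase.*

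*Its length is $d$, its duration is the elapsed time $t$, and its pace is $t/d$. Its walk is the FIFO cost of its input.*

Scaling all positions scales the length, duration, and walk by the same factor. A *burst* consists of $r$ requests at one point. If they fill the buffer, they bring the server over a distance $d$ in time $d/r$.

By Observation 5, a $k$-block of length $d$ and pace $\tau$ costs at least $k\tau d$. We thus want blocks of large pace whose walk is $O(d)$. We build them by running smaller blocks in front of waiting requests. If all waiting requests lie to the left of the server, the *front* is the right end of their rightmost paid interval, and the *gap* is the distance from the front to the server.

**LEMMA 7.** *Consider a run with buffer size $r$. Suppose that, at the start of a phase, the server is at $p$ and $r-r'$ slots hold requests to the left of $p$, with gap $g$. Fill the other $r'$ slots from the input of an $r'$-block of length $d$ and duration $t$, shifted by $p$. If $(r-r')t<g$, then this input is served exactly as in the block. After time $t$, the server is at $p+d$, the old requests are still waiting, and the other $r'$ slots become free together.*

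PROOF. We use induction over the phases of the block. The server stays in $[p,\infty)$, and the new requests pay only there. The front of the old requests advances at speed at most $r-r'$, so it does not reach $p$ within time $t$. The old requests are therefore not served and do not affect the new ones. Every freed slot is refilled from the input of the block, until its last phase frees all $r'$ slots. □

The same proof applies when the block is produced by an adversary reacting to the choices of a variant, provided that every possible duration satisfies the inequality.

### 3.1 A Linear Lower Bound

**LEMMA 8.** *For every $r\ge1$ and $\varepsilon>0$, there is an adversary with the following property. Whichever request is served last in each phase, the resulting run is an $r$-block of pace $1$ whose walk is at most $1+\varepsilon$ times its length. Only finitely many inputs can result, and all their positions are rational.*

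PROOF. For $r=1$, issue one request at $1$.

For $r\ge2$, take the adversary for $r-1$ and $\varepsilon/2$. Scale it by a rational factor so that all its blocks have length in $[b,1]$, for some $b>0$. Fix an integer $m\ge16/(\varepsilon b)$ and proceed as follows.

1. Issue a burst of $r$ requests at $2$. It is served after time $2/r$.

2. Issue one request at $0$, and run the smaller adversary $m$ times in the other slots. The gap is initially $2$. Each block lasts for time at most $1$, so Lemma 7 applies. Since the block has pace $1$, the front and the server advance equally, and the gap is again $2$ afterwards. Let $\Lambda\ge16/\varepsilon$ be the total length of these blocks. The front is now at $\Lambda$ and the server at $\Lambda+2$.

3. Issue $r-1$ requests at $\Lambda$. All $r$ buffered requests now lie in one paid interval. They close the gap in time $2/r$ and are served together. The server ends at some $z\in\{0,\Lambda\}$. For PAY itself, $z=0$.

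4. Issue a burst of $r$ requests at $d=\Lambda+(\Lambda-z+4)/(r-1)$.

We have $d>\Lambda\ge z$, and the duration is
$$\Lambda+\frac4r+\frac{d-z}{r}=d .$$
By the triangle inequality, the walk is at most
$$6+(1+\varepsilon/2)\Lambda+2+(d-\Lambda)\ \le\ d+\varepsilon\Lambda\ \le\ (1+\varepsilon)d .$$
Finiteness and rationality carry over from the smaller adversary. □

PROOF OF THEOREM 1. Apply Lemma 8 with $r=k$, and scale so that all possible positions are integers in $[0,N]$. On the path with nodes $-N,\dots,N$, run the adversary repeatedly, each time shifted to the server's position. Reflect it whenever this position is positive, so that all requests stay on the path.

A block of length $d\ge1$ costs the algorithm at least $kd$ and leaves no payment. It adds between $d$ and $(1+\varepsilon)d$ to the FIFO cost. □

### 3.2 Reducing the Number of Points

The construction above uses too many points for Theorem 2. Each level of the recursion adds a detour proportional to the gap. To keep the sum of these detours small, the gap must be a small fraction of the length. But the sub-blocks must be shorter than the gap, so many of them are needed.

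We make two changes. First, the gap starts tiny, grows geometrically, and then shrinks geometrically. It grows while one slow group of requests follows the server, and it shrinks once a second group has merged with the first. Detours occur only while the gap is tiny.

Second, shorter sub-blocks get a slightly smaller pace, which lets them use far fewer points. The time lost in this way is recovered when PAY has to return from $0$ at the end.

In the rest of this section the algorithm is PAY itself. Let $C=10^5$ and $f(\rho)=15-5/\rho$.

**LEMMA 9.** *Let $r$ be an integer, let $1/r\le\tau\le1/100$, and put $\rho=r\tau$. There is an $r$-block of pace $\tau$ that requests at most $C^\rho$ distinct points and whose walk is at most $f(\rho)$ times its length.*

PROOF. Suppose first that $\rho\le10$. Issue a burst at $1$. If $\rho>1$, add five round trips by bursts between $1$ and $1-(\rho-1)/10$. This block has length $1$, duration $\rho/r=\tau$, and walk $\rho\le10\le f(\rho)$. It requests at most two points.

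For $\rho>10$ we use induction on $r$. Put
$$\delta=\rho^{-2}<0.01,\qquad w=\left\lceil\frac{2}{3\tau}\right\rceil .$$
Then $2/3\le w\tau\le0.68$, and $r-2w\ge r(1-1.36/\rho)\ge0.864\,r$.

*Advances.* Suppose that $w$ or $2w$ requests wait behind the server, with gap $g\ge\delta$. Let $r'\in\{r-w,\ r-2w\}$ be the number of other slots. An *advance* runs an $r'$-block of length $g/2$ and pace
$$\tau_g=\tau-\frac1{100\,r\sqrt g}.$$
Since $\sqrt g\ge1/\rho$, we have $0.99\,\tau\le\tau_g\le\tau$. The parameter $\rho'=r'\tau_g$ of this sub-block satisfies
$$1\ \le\ \rho'\ \le\ \rho-\frac23-\frac1{120\sqrt g}. \tag{1}$$
The sub-block therefore exists by induction and scaling.

During an advance, $w$ requests pay $w\tau_g g/2\in[0.33g,\ 0.34g]$. Even $2w$ requests pay less than $g$, so Lemma 7 applies. Call the advance *slow* if the front has speed $w$ throughout, and *fast* if it has speed $2w$ throughout. The server moves by $g/2$, so the gap is multiplied by a factor in

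- $[1.16,\ 1.17]$ if the advance is slow,
- $[0.82,\ 0.84]$ if it is fast, and
- $[0.82,\ 1.17]$ in every case.

*The block.* It has three stages.

1. Issue a burst of $r$ requests at $\delta$. Then issue a group $A$ of $w$ requests at $0$. Perform advances until the gap is at least $1$. All of them are slow, and the final gap is below $1.17$. Let $p$ be the server's position.

2. Issue a burst of $r-w$ requests at $p+\delta$. Meanwhile $A$ pays $w\delta/(r-w)<\delta$, so Lemma 7 applies. Then issue a group $B$ of $w$ requests at $p$. The front is now at $p$, and the gap is $\delta$. Perform advances until the gap is below $\delta$.

3. Issue $r-2w$ requests at the front. We check below that the intervals of $A$ and $B$ have merged by now. Hence all $r$ requests are served in one phase, which ends at the farthest node, $0$. Let $t'$ be the time elapsed so far. Finish with a burst of $r$ requests at $d=t'/(\tau-1/r)$.

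The duration is $t'+d/r=\tau d$, so the pace is $\tau$.

*The gaps.* In Stage 2, the front has speed $w$ until the interval of $A$ reaches $p$, and speed $2w$ afterwards. To reach $p$, group $A$ has to pay less than $1.17$. In a slow advance it pays at least $0.33g$, while the gap grows by at most $0.17g$. So there are finitely many slow advances, and they end with a gap of at most
$$\delta+1.17\cdot\tfrac{17}{33}<0.62 .$$
The next advance ends with a gap below $0.73$, and all later ones are fast. Thus Stage 2 terminates. The gap cannot decrease before the intervals merge, so they have merged when the stage ends.

All advances start with a gap in $[\delta,1)$. Split them into three sequences: those of Stage 1, those of Stage 2 up to and including the first that is not slow, and the rest. In each sequence the starting gaps are monotone, and consecutive ones differ by a factor of at least $1.16$. Summing over all advances gives
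$$\sum\sqrt g\ \le\ \frac{3}{1-1.16^{-1/2}}\ <\ 50. \tag{2}$$

*The length.* Let $\Lambda=\sum g/2$ be the total length of the sub-blocks. Stage 2 ends with the server at $\Lambda+2\delta$. We claim that $d\ge\Lambda+2\delta$.

In Stage 1 the gap grows by at least $0.99$, and by at most $0.34$ per unit of sub-block length. Hence $\Lambda\ge2$. By (2),
$$t'\ \ge\ \sum\frac{\tau_g\,g}{2}\ =\ \tau\Lambda-\frac{\sum\sqrt g}{200\,r}\ \ge\ \tau\Lambda-\frac1{4r}.$$
On the other hand, $2\delta\tau=2/(\rho r)$, and so
$$\Big(\tau-\frac1r\Big)(\Lambda+2\delta)\ \le\ \tau\Lambda+\frac{2/\rho-\Lambda}{r}\ \le\ \tau\Lambda-\frac{1.8}{r}\ \le\ t' .$$
This proves the claim.

*The walk.* By (1), the walks of the sub-blocks sum to at most $f(\rho-2/3)\,\Lambda$. Outside the sub-blocks, the input moves forward by $d-\Lambda$ and makes three backward detours: to $A$, to $B$, and to the front in Stage 3. Each detour adds at most $2\delta$. Since $f(\rho-2/3)\ge1$ and $d\ge2$, the walk divided by $d$ is at most
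$$f(\rho-2/3)+\frac3{\rho^2}\ \le\ f(\rho-2/3)+\frac{10/3}{\rho(\rho-2/3)}\ =\ f(\rho).$$

*The points.* At most six points are requested outside the sub-blocks. Using (1), (2), and $C^{-x}\le1/(x\ln C)$, the total number is at most
$$6+C^{\rho-2/3}\sum C^{-1/(120\sqrt g)}\ \le\ 6+C^{\rho}\,\frac{120\cdot50}{C^{2/3}\ln C}\ \le\ 6+\frac{C^\rho}{4}\ \le\ C^\rho .\qquad\square$$

PROOF OF THEOREM 2. Let $\rho=\min\{k/100,\ \log_C(D/2)\}$. If $\rho<1$, then $\min\{k,\log D\}$ is bounded by a constant, and bursts that alternate between the ends of one edge suffice.

Otherwise, apply Lemma 9 with $r=k$ and $\tau=\rho/k$, and scale the block to length $1$. Alternate between this block and its image under $x\mapsto1-x$. Together they request at most $2C^\rho\le D$ points, including $0$ and $1$, and we take these as the nodes of the path. Each block costs PAY at least $k\tau=\rho$ and adds between $1$ and $15$ to the FIFO cost. □

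## 4. STAR AND HST ANALYSIS

On a star, the offline schedule does use its buffer. We send groups of $1,2,4,\dots,2^{L-1}$ requests to the same leaf. PAY serves each group separately, while the offline schedule collects all $L$ groups and visits the leaf once.

The difficulty is that PAY holds fewer of these requests than the offline schedule does. Its other slots must be kept occupied at no offline cost. We fill them with requests at the position of the offline server, and we stagger the groups so that PAY ends every phase somewhere else.

Theorem 3 is trivial for bounded $k$, so assume $k\ge80$. Let $L$ be the largest integer with $40L\,2^L\le k$. Then $L\ge\log_2k-\log_2\log_2k-O(1)$. Choose a multiple $P$ of $L2^L$ in $[0.35k,\ 0.375k]$, and put
$$X=k-P,\qquad Q=X-P,\qquad P_i=P/2^i\quad(0\le i<L).$$
Each $P_i$ is a multiple of $2L$, and
$$2P/3\ \le\ Q\ <\ P-2^L. \tag{3}$$
The *length* of a leaf is the length of its edge. All leaves will have length in $[Q,P]$. The server starts at a leaf of length $P$.

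### 4.1 The Input

Call a leaf *free* if it holds neither the server nor a request buffered by PAY. By Observation 5, its edge carries no payment. At the start of every phase, PAY's buffer will hold two kinds of requests.

- **Groups** occupy $P$ slots. A group of size $s$ and integer *lifetime* $m\ge1$ consists of $s$ requests issued together at a free leaf of length $sm$. It finishes paying its own edge exactly $m$ time units later, and we say that it then *expires*.

- **Fillers** occupy $X$ slots and are issued anew in every phase. If the server is at a leaf of length $\lambda$, they are issued at a free leaf of length $X-\lambda\in[Q,P]$.

In each phase, new groups precede the fillers in the input.

**OBSERVATION 10.** *Every phase lasts exactly one time unit. It serves the fillers and the groups that expire at its end, and the server stops at a longest leaf among those served.*

PROOF. We use induction over the phases. The edge at the server carries no payment when a phase starts. The fillers have to pay their own edge and this edge. These have total length $X$, and the fillers pay at rate $X$. No group helps them, because groups expire only at integer times. The groups that expire at the end of the phase are exactly those whose edges belong to $K$. □

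We divide the $P$ group slots into *tracks*. For each *level* $i\in\{0,\dots,L-1\}$ and each $o\in\{0,\dots,P_i-1\}$ with $o\equiv-i\pmod L$, there is one track of $2^i$ slots. This uses $\sum_i(P_i/L)2^i=P$ slots.

A track receives a group of size $2^i$ at time $0$, and another whenever its current group expires. Its first $o$ groups have lifetime $P_i-1$ and thus use leaves of length $P-2^i$. All later groups have lifetime $P_i$ and use leaves of length $P$.

Eventually, the groups of this track expire exactly at the times congruent to $-o$ modulo $P_i$. So there is an integer $t^*$ with the following property: at every integer time $t\ge t^*$, exactly one group expires and is replaced. Both the old and the new group have level $t\bmod L$ and use leaves of length $P$.

Before time $t^*$, every group and every batch of fillers gets a new leaf. This takes finitely many leaves. At every integer time $t\ge t^*$, the server is at a leaf of length $P$. From then on, we can therefore issue all fillers at one fixed leaf $h$ of length $Q$. Since $Q<P$, at every integer time $t>t^*$ the server is at the leaf of the group that has just expired.

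It remains to place the groups issued from time $t^*$ on. For $j\in\mathbb Z$ and $0\le i\le L$, let
$$t_i(j)=jL+\sum_{i'<i}(P_{i'}+1).$$
We have $t_i(j)\equiv i\pmod L$. Hence a level-$i$ group issued at a time $t\ge t^*$ has $t=t_i(j)$ for exactly one $j$, and we say that it belongs to *chain* $j$. It expires at time $t_{i+1}(j)-1$.

Add leaves $u_0,\dots,u_{3P-1}$ of length $P$, and issue the groups of chain $j$ at $u_{j\bmod 3P}$. We check that this leaf is free when needed. Since $t_L(j)\le jL+2P+L\le t_0(j+3P)$, chains that share a leaf do not overlap in time. So when a group is issued at time $t$, all earlier groups at its leaf have expired by time $t-1$. The leaf is empty, and the server is elsewhere.

We have now defined a finite star and an input that can be continued indefinitely.

### 4.2 The Costs

**LEMMA 11.** *The requests issued up to time $t^*+T$ can be served with buffer size $k$ at cost at most $2XT/L+a$, where $a$ does not depend on $T$.*

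PROOF. Serve the requests issued before time $t^*$ in input order, and then go to $h$. From then on, serve fillers on arrival and store the requests of groups. After reading a group of level $L-1$, make a round trip to its leaf and serve its whole chain. This costs $2(P+Q)=2X$ and happens once in $L$ time units. The initial part and the requests left at the end contribute a cost bounded independently of $T$.

It remains to bound the storage. A chain whose latest group has level $i$ has fewer than $2^{i+1}$ stored requests. If such a chain is stored at time $t$, then $t_i(j)\in[t-P_i,\ t]$, which holds for at most $P_i/L+1$ chains. The number of stored requests is therefore below
$$\sum_{i<L}\Big(\frac{P_i}{L}+1\Big)2^{i+1}\ <\ 2P+2^{L+1}\ \le\ 0.8\,k .$$
Thus a slot is always available for the next request. □

PROOF OF THEOREM 3. In every phase after time $t^*$, PAY moves from a leaf of length $P$ to $h$ and on to another leaf of length $P$. This costs $2X$. By Lemma 11, its competitive ratio on the star is at least $L$.

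Now subdivide every edge longer than $Q$ at distance $Q$ from the center. All edges at the center then have length $Q$. By (3), the remaining edges have length at most $P-Q\le Q/2$. The result is a 2-HST of height two. Observation 10 still holds, since a group reaches the center only when it expires, and the fillers reach the server only at the end of the phase. So the run and the costs are unchanged. □

## 5. GENERAL TREE ANALYSIS

To complete the picture, we need an upper bound that is independent of $D$. The following proof uses the amortization over the farthest node from [8], without the discounts used there.

**LEMMA 12.** *On every weighted tree, PAY costs at most $(24k+4)\cdot\mathrm{OPT}$.*

PROOF. Run an optimal schedule alongside PAY, so that at the start of each phase both have served equally many requests. Both have then read the same prefix of the input.

Consider a phase in which PAY moves from $v$ to $\hat v$ while the optimal server is at $y$. Call an edge of $K$ *inward* if it lies on the $v$–$y$ path, and *outward* otherwise. Let $\mathsf{in}$ and $\mathsf{out}$ be the total lengths of these edges. The phase costs at most $2(\mathsf{in}+\mathsf{out})$.

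Let $x$ be the last common node of the paths from $v$ to $\hat v$ and from $v$ to $y$. Since $\hat v$ is a farthest node of $K$, we have $\mathsf{in}\le\operatorname{dist}(v,x)+\operatorname{dist}(x,\hat v)$. Moreover, $\operatorname{dist}(\hat v,y)-\operatorname{dist}(v,y)=\operatorname{dist}(x,\hat v)-\operatorname{dist}(v,x)$. Adding these gives
$$\mathsf{in}+\operatorname{dist}(\hat v,y)-\operatorname{dist}(v,y)\ \le\ 2\operatorname{dist}(x,\hat v)\ \le\ 2\,\mathsf{out}.$$
The distance between the two servers starts at $0$, and the moves of the optimal server raise it by at most OPT in total. Summing over the phases, we get $\sum\mathsf{in}\le2\sum\mathsf{out}+\mathrm{OPT}$.

Now fix an edge $e$ that belongs to $K$ in some phase. Each side of $e$ contains a request or the starting point, so the optimal server crosses $e$ some number $c_e\ge1$ of times. These crossings split the phases into at most $c_e+1\le2c_e$ stretches.

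Within a stretch, call the side of $e$ without the optimal server the *far side*. By Observation 5, every phase in which $e$ is outward serves a request on the far side. At most $k$ such requests are in PAY's buffer when the stretch begins. Those read later are all in the optimal buffer at the start of the last phase of the stretch, so there are at most $k$ of them as well. Hence $e$ is outward at most $2k$ times per stretch, and $\sum\mathsf{out}\le4k\cdot\mathrm{OPT}$.

The phases therefore cost at most $2(12k+1)\cdot\mathrm{OPT}$. The clean-up costs at most twice the length of the subtree spanned by the starting point and all requests, and so at most $2\cdot\mathrm{OPT}$. □

PROOF OF COROLLARY 4. Englert and Räcke [7] prove that PAY is $O(\log D+\log k)$-competitive on every weighted tree of hop-diameter $D$. Together with Lemma 12, this gives the upper bound.

A star has hop-diameter two. So Theorems 2 and 3 give a lower bound of $\Omega(\min\{k,\log D\}+\log k)$, and this expression is at least $\min\{k,\ \log D+\log k\}$. □

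## 6. CONCLUSIONS

We have determined the worst-case competitive ratio of PAY on trees, in terms of $k$ and $D$, up to a constant factor. Paths force the term $\log D$, and stars force the term $\log k$. The ratio becomes linear in $k$ once $D$ is exponential in $k$.

Our results do not exclude a ratio polylogarithmic in $k$ for other algorithms. Theorem 1 does show that such an algorithm cannot be obtained from PAY by changing only the deterministic order of service within a phase.

We have also not shown that the bound $O(\log k\cdot\log n)$ is tight when PAY runs on the random trees of [10]. Our star instance relies on exact timing, which a random embedding would disturb. It would be interesting to know whether both logarithmic factors can be forced at once.
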